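# Weisfeiler and Leman Go Searching: Which Motifs Can Graph Networks Detect?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which patterns the $k$-dimensional Weisfeiler-Leman test ($k$-WL) can *detect*, that is, recognize as present or absent. The corresponding counting problem is solved, but detection had been classified only for color refinement. We prove that detecting any pattern on $p$ nodes as an induced subgraph requires $k=\Theta(p)$. The lower bound holds even when the negative instance contains no $\varepsilon$-fraction of the pattern, and it holds on bounded-degree inputs when the pattern has bounded degree. For subgraphs with node labels, the required $k$ is proportional to the vertex cover number, again for every pattern. In both settings, detection is as hard as counting, up to a constant factor. Unlabeled subgraphs can be easier to detect than to count, and we characterize the detectable subgraph-closed classes by three obstructions. The last two results rest on a construction which also shows that no fixed level of the hierarchy decides Exact Matching, even on bipartite graphs.

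## 1 Introduction

Many prediction tasks on graphs depend on whether a substructure occurs, such as a ring or a functional group in a molecule. Message passing networks are bounded by color refinement (Xu et al., 2019; Morris et al., 2019), which cannot tell whether a graph contains a triangle. This has motivated a range of stronger Graph Neural Networks (GNNs). The loopy hierarchy $r$-$\ell$WL of Paolino et al. (2024), for instance, counts cycles and is designed to exploit sparse inputs.

Such architectures are usually compared by the patterns they can count. Yet the inability to count is a weak limitation, since a model that confuses a million copies with a million and one may still be useful. The more basic question is whether it can tell some copies from none. The two questions can have different answers. No fixed $k$-WL counts matchings of every size, but some fixed $k$-WL detects all of them (Anderson et al., 2015). Arvind et al. (2020) raised both questions and solved them for color refinement. Counting has since been settled for every $k$ (Neuen, 2024; Lanzinger and Barceló, 2024). Those results leave open whether low-order models can recognize large motifs that they cannot count.

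**Main Contributions.** We show that they cannot for induced and for labeled motifs. For unlabeled motifs, we identify the exceptions among subgraph-closed classes. In the table, $p$ is the number of nodes of the pattern and $\tau$ is its vertex cover number.

| Type of occurrence | Order needed to count (known) | Order needed to detect (this paper) |
|---|---|---|
| Induced, every pattern | $p$ | $\Theta(p)$ (Theorem 1) |
| Subgraph with node labels, every pattern | $\Theta(\tau)$ | $\Theta(\tau)$ (Theorem 2) |
| Unlabeled subgraph, subgraph-closed class | bounded iff a matching is excluded | bounded iff a $P_3$-packing, a windmill and a double spider are excluded (Theorem 4) |

Theorem 1 applies to $r$-$\ell$WL, Subgraph GNNs and higher-order GNNs. It also gives an unconditional $n^{\Omega(p)}$ size bound for symmetric circuits, for every pattern (Corollary 1). Theorem 3 shows that Exact Matching is not definable in fixed-point logic with counting, in contrast to maximum matching.

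## 2 Related Work

The $k$-WL test determines precisely the homomorphism counts from graphs of treewidth less than $k$ (Dvořák, 2010; Dell et al., 2018; Neuen, 2024). Expanding subgraph counts into homomorphism counts (Curticapean et al., 2017) gives the counting column above (Neuen, 2024; Lanzinger and Barceló, 2024). Chen et al. (2020), Zhang et al. (2024) and Paolino et al. (2024) study counting for specific GNNs. Counting lower bounds give equivalent graphs with different counts, but they do not force either count to be zero.

For detection, Arvind et al. (2020) give a full list for color refinement and partial results for the next level, following Fürer (2017). Linear lower bounds are known for particular problems such as Hamiltonicity (Atserias et al., 2021). Verbitsky and Zhukovskii (2019) show that first-order logic *without* counting needs $(1/2-o(1))p$ variables for every induced pattern. Their argument uses extension properties of random graphs. It does not transfer to WL, which identifies almost all graphs. Conditional time lower bounds for arbitrary induced patterns lose a polynomial factor in $p$ in the exponent (Dalirrooyfard and Vassilevska Williams, 2022).

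Jansen and Marx (2015) classify the hereditary pattern classes that can be detected in randomized polynomial time. Their tractable patterns become isolated nodes and edges after deleting boundedly many nodes. Theorem 4 starts from the same decomposition, but its boundary is different. The reason is Exact Matching (Papadimitriou and Yannakakis, 1982), which has a randomized polynomial-time algorithm (Mulmuley et al., 1987) but is beyond every fixed $k$-WL. The *number* of perfect matchings was already known to be beyond the hierarchy (Dawar and Wilsenach, 2020).

## 3 Preliminaries

Graphs are finite, simple and undirected, and may carry node labels. We write $\Delta(F)$ for the maximum degree, $\tau(F)$ for the vertex cover number, and $mF$ for $m$ disjoint copies of $F$. The path on three nodes is $P_3$.

### 3.1 Weisfeiler-Leman and Pebble Games

The *bijective $k$-pebble game* on $G,H$ uses $k$ pairs of pebbles. In each round, Spoiler lifts a pair, Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $f(v)$. Duplicator must keep the pebbled map a partial isomorphism.

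We write $G\equiv_k H$ if she can do so forever. For $k\ge2$, this is equivalence in $k$-variable counting logic and indistinguishability by $k$-WL (Cai et al., 1992; Hella, 1996). We use the numbering customary in graph learning, in which 2-WL has the power of color refinement.

### 3.2 Detection Expressivity

**Definition 1.** A graph property is *detected* by $k$-WL if it is invariant under $\equiv_k$. For an unlabeled graph $F$, let

- $\dim_{\rm ind}(F)$ be the least $k\ge2$ that detects containing $F$ as an induced subgraph;
- $\dim_{\rm sub}(F)$ be the least $k\ge2$ that detects containing $F$ as a subgraph;
- $\dim_{\rm lab}(F)$ be the least $k\ge2$ that, for every node labeling of $F$, detects containing a label-preserving copy of $F$ as a subgraph.

## 4 Twisted Pairs

Our lower bounds compare a homogeneous linear system with a shifted copy of it. The two lemmas below are standard (Cai et al., 1992; Dawar and Richerby, 2007; Atserias et al., 2009). Appendix A proves them in the form we need.

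**Definition 2.** A *system* over a finite field $\mathbb F$ has variables $X$ and constraints $i\in I$. Constraint $i$ has a scope $X_i\subseteq X$, a subspace $C_i\le\mathbb F^{X_i}$ and a shift $b_i\in\mathbb F^{X_i}$. For $J\subseteq I$, put $X_J=\bigcup_{i\in J}X_i$. A *local solution* on $J$ is an $s\in\mathbb F^{X_J}$ with $s|_{X_i}\in C_i+b_i$ for all $i\in J$.

The system is *$k$-consistent* if there are nonempty sets $\mathcal S_J$ of local solutions, for $|J|\le k$, such that restriction maps $\mathcal S_{J'}$ onto $\mathcal S_J$ whenever $J\subseteq J'$.

**Definition 3.** Graphs $G,H$ form a *twisted pair* for a system if there are partitions $V(G)=\bigsqcup_iV_i$ and $V(H)=\bigsqcup_iV_i'$, and bijections $\theta_{i,a}:V_i\to V_i'$ for $a\in C_i+b_i$, with the following property. For every local solution $s$ on $\{i,j\}$, including $i=j$, the map $\theta_{i,s|_{X_i}}\cup\theta_{j,s|_{X_j}}$ is a partial isomorphism.

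In our constructions, nodes are indexed by the values of some variables, and $\theta_{i,a}$ adds $a$ to these values.

**Lemma 1.** *A twisted pair for a $k$-consistent system satisfies $G\equiv_kH$.*

Let $B$ be a connected graph with a fixed orientation. Its *flow system* has a variable for each edge and a constraint for each node. The net outflow must be $1$ at one chosen node and $0$ at all others. Summing the equations shows that there is no solution. The *homogeneous* version has net outflow $0$ everywhere and is solved by zero.

**Lemma 2.** *If $B$ has treewidth at least $k\geq1$, its flow system is $k$-consistent over every finite field.*

Expanders provide connected cubic graphs of treewidth at least $k$ on $O(k)$ nodes (Grohe and Marx, 2009).

## 5 Detection Expressivity of $k$-WL

The proofs for this section are in Appendices B, C and D.

### 5.1 Induced Subgraph Expressivity

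**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $K$ with the following property. For every graph $F$ on $p\ge2K$ nodes, there are graphs $G,H$ with at most $Kp$ nodes and maximum degree at most $K(\Delta(F)+1)$ such that*

1. *$G\equiv_{\lfloor p/K\rfloor}H$;*
2. *$F$ is an induced subgraph of $G$;*
3. *$F$ and $H$ have no common induced subgraph on at least $\varepsilon p$ nodes.*

*In particular, $\dim_{\rm ind}(F)=\Theta(|V(F)|)$, with absolute constants.*

We replace each node of $F$ by the local solutions of a random linear constraint. We then toggle adjacency between local solutions that disagree on a variable. The disagreement graph is that of Feige et al. (1996). Random constraints of this kind are used for integrality gaps by Tulsiani (2009), and gap constructions for counting logic appear in Atserias and Dawar (2019).

The difficulty is that an arbitrary $F$ might reappear in $H$ in an unintended way, and might even use the toggled pairs to do so. Our new step rules this out without any case analysis on $F$. Every large node set of $H$ contains many disagreements. A proposed copy of $F$ would have to predict where they are, and there are too few proposals for any prediction to succeed.

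### 5.2 Labeled Subgraph Expressivity

Let $T$ be a graph, and let $G$ have labels in $V(T)$. A *transversal matching* of $G$ consists of pairwise disjoint edges, one with end labels $A,A'$ for each $AA'\in E(T)$.

**Proposition 1.** *For every $k\ge2$, there are a bipartite graph $T$ with $O(k)$ edges and $\Delta(T)\le7$, and $V(T)$-labeled graphs $G\equiv_kH$, such that $G$ has a transversal matching and $H$ has none.*

A matching edge has only two ends, so it cannot directly pass a value to three places. Giving different labels to different values would let WL read them off. The proof uses a 15-node gadget that copies a value in $\mathbb F_3$ to three outputs while remaining invariant under translation.

**Theorem 2.** *Every graph $F$ with at least one edge satisfies $\dim_{\rm lab}(F)=\Theta(\tau(F))$, with absolute constants.*

*Exact Matching* asks whether a graph with red and blue edges has a perfect matching with exactly $R$ red edges.

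**Theorem 3.** *For every $k\ge2$, there are bipartite graphs $G\equiv_kH$ on $2^{O(k)}$ nodes, each node labeled as marked or unmarked, and an integer $R$ with the following property. Call an edge red if both ends are marked, and blue otherwise. Then $G$ has a perfect matching with exactly $R$ red edges and $H$ has none.*

Every property definable in fixed-point logic with counting is invariant under some $\equiv_k$. Exact Matching is therefore not definable in that logic. The theorem also shows that two node labels suffice to put matchings beyond every fixed $k$-WL.

### 5.3 Unlabeled Subgraph Expressivity

The *windmill* $W_m$ consists of $m$ triangles sharing one node. The *spider* $S_m$ is the star with $m$ edges, each subdivided once.

**Theorem 4.** *Let $\mathcal F$ be a class of graphs closed under subgraphs. Then $\dim_{\rm sub}$ is bounded on $\mathcal F$ if and only if, for some $m$, the class contains none of*

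$$mP_3,\qquad W_m,\qquad 2S_m.$$

*More precisely:*

1. *If $F$ contains none of these three graphs, then $\dim_{\rm sub}(F)=O(m^2)$.*
2. *$\dim_{\rm sub}(mP_3)=\Theta(m)$.*
3. *Each of $W_m$ and $2S_m$ has a subgraph $F$ with $\dim_{\rm sub}(F)=\Omega(\log m)$.*

For example, one fixed $k$-WL detects all spiders, but none detects all disjoint unions of two spiders.

## 6 Implications for Graph Networks

A circuit on adjacency matrices is *symmetric* if every permutation of the nodes extends to an automorphism of the circuit.

**Corollary 1.** *There are absolute constants $c>0$ and $p_0$ such that the following hold for every graph $F$ on $p\ge p_0$ nodes.*

1. *If $r$-$\ell$WL detects induced copies of $F$, then $r\ge cp$. The same holds for the order of a higher-order GNN bounded by the corresponding WL test, and for the number of marked nodes of a Subgraph GNN. These bounds hold already on inputs of maximum degree $O(\Delta(F)+1)$.*
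2. *Homomorphism counts from all graphs of treewidth less than $cp$ do not determine whether $F$ occurs as an induced subgraph.*
3. *No family of symmetric threshold circuits of size $O(n^{cp})$ detects induced copies of $F$ in $n$-node graphs.*

Testing all $p$-tuples gives symmetric circuits of size $O(n^p)$ for fixed $F$. Thus the exponent in the last item is optimal up to a constant factor. The proof is in Appendix E.

## 7 Conclusion

For induced and for labeled motifs, detection and counting need the same WL order up to a constant factor, whatever the pattern. For unlabeled motifs in a subgraph-closed class, the only additional detectable structure is a matching attached like the legs of a single spider.

**Limitations.** Theorem 4 classifies subgraph-closed classes. It does not determine $\dim_{\rm sub}(F)$ for each individual unlabeled $F$, and we leave that problem open. We also do not know whether the logarithmic bounds in Theorems 3 and 4 are tight. The constants in our linear bounds are not optimized, so the bounds say little about very small motifs.

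---

# Appendix

## A Preparation for Proofs

**Proof of Lemma 1.** Let $J$ index the parts $V_i$ that contain a pebble. Duplicator maintains an $s\in\mathcal S_J$ such that each pebbled node of $V_i$ is paired with its image under $\theta_{i,s|_{X_i}}$. By Definition 3, such a position is a partial isomorphism.

When Spoiler lifts a pair, she restricts $s$ accordingly, and now $|J|<k$. For every $i\in I$ she chooses an extension $s^i\in\mathcal S_{J\cup\{i\}}$ of $s$. She plays the bijection $\bigcup_i\theta_{i,s^i|_{X_i}}$. If Spoiler chooses a node of $V_i$, she continues with $s^i$. ∎

**Proof of Lemma 2.** By Seymour and Thomas (1993), we can choose a component $\beta(J)$ of $B-J$ for every $|J|\le k$, such that $\beta(J')\subseteq\beta(J)$ whenever $J\subseteq J'$. Consider the total assignments that violate exactly one equation, located in $\beta(J)$. Let $\mathcal S_J$ consist of their restrictions to $X_J$.

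The zero assignment violates exactly one equation, and pushing flow along a path moves the violation to any other node. Hence $\mathcal S_J$ is nonempty. Restriction maps $\mathcal S_{J'}$ into $\mathcal S_J$ because $\beta(J')\subseteq\beta(J)$. It is onto because a violation can be moved into $\beta(J')$ along a path inside $\beta(J)$, which changes no variable of $X_J$. ∎

## B Appendix for Section 5.1

We prove Theorem 1. The upper bound $\dim_{\rm ind}(F)\le\max(p,2)$ follows by pebbling a copy of $F$. All constants below depend only on $\varepsilon$, and $p$ is sufficiently large.

### B.1 The Construction

Choose $q=2^f$ so large that $d=q-1$ satisfies

$$d\ge24,\qquad \frac{2e\,q^2e^{-d/8}}{\varepsilon}\le\frac14. \tag{1}$$

Fix an integer $D\ge2dq/\varepsilon$. We may assume that $D$ divides $p$: in general, run the argument for $\varepsilon/2$ after adding fewer than $D$ isolated nodes to $F$. Put

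$$n=p/D,\qquad m=\lceil\varepsilon p/q\rceil\le p/2.$$

Let $C\le\mathbb F_2^d$ be the simplex code

$$C=\bigl\{(\langle u,y\rangle)_{y\in\mathbb F_2^f\setminus\{0\}}:u\in\mathbb F_2^f\bigr\}.$$

It has $q$ words. Its coordinates are distinct nonzero linear forms, so every nonzero word of $C^\perp$ has weight at least $3$.

The variables are $X=[d]\times[n]$. For each $j\in[d]$, choose a uniformly random map $g_j:V(F)\to[n]$ that takes every value exactly $D$ times. Each $v\in V(F)$ gives a constraint with scope

$$X_v=\{(j,g_j(v)):j\in[d]\},$$

subspace $C$, and a uniformly random shift $b_v\in\mathbb F_2^d$. All these choices are independent.

The nodes of $H$ are the pairs $(v,a)$ with $a\in C+b_v$. For $v\ne w$, the nodes $(v,a)$ and $(w,a')$ *conflict* if $a$ and $a'$ disagree on a variable of $X_v\cap X_w$. They are adjacent if exactly one of the following holds: $vw\in E(F)$, or they conflict. Nodes with the same first coordinate are nonadjacent. The graph $G$ is defined in the same way with all shifts zero.

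Both graphs have $qp$ nodes and maximum degree at most $q(\Delta(F)+dD)$. The nodes $(v,0)$ induce $F$ in $G$. Adding a common local solution preserves conflicts, so the maps $\theta_{v,s}(v,a)=(v,a+s)$ make $G,H$ a twisted pair.

### B.2 Three Properties of the Random System

We use the following observation. If at most $p/2$ values of each $g_j$ have been exposed, then any further value equals a prescribed element of $[n]$ with conditional probability at most

$$\frac{D}{p/2}=\frac2n. \tag{2}$$

A *proposal* is a pair of sequences $(v_1,\dots,v_m)$ and $(u_1,\dots,u_m)$, each consisting of distinct nodes of $F$. Its *difference graph* $\Gamma$ on $[m]$ joins $i,i'$ if exactly one of $v_iv_{i'}$ and $u_iu_{i'}$ is an edge of $F$. This graph does not depend on the random choices. Call $(i,j)\in[m]\times[d]$ *tied* if $g_j(v_i)=g_j(v_{i'})$ for some $\Gamma$-neighbor $i'<i$.

**Lemma 3.** *There is a constant $\alpha>0$ such that, with positive probability, all of the following hold.*

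- **(a)** *Every $J\subseteq V(F)$ with $|J|\le\alpha p$ satisfies $|X_J|\ge(d-5/4)|J|$.*
- **(b)** *For every $z\in\mathbb F_2^X$, fewer than $m/2$ nodes $v$ have $z|_{X_v}$ within Hamming distance $d/4$ of $C+b_v$.*
- **(c)** *Every proposal with $\Delta(\Gamma)\le dD$ has fewer than $3m$ tied pairs.*

*Proof.* For (a), take $\alpha\le1/(2D)$ and fix $J$ of size $s\le\alpha p$. Expose its $ds$ variable occurrences in turn. By (2), each repeats an earlier variable with probability at most $2s/n$. Failure requires more than $5s/4$ repetitions. Summing over all sets of size $s$ gives probability at most

$$\Bigl(\frac{ep}s\Bigr)^s2^{ds}\Bigl(\frac{2s}n\Bigr)^{5s/4}
=\Bigl[e\,2^d(2D)^{5/4}(s/p)^{1/4}\Bigr]^s.$$

For small enough $\alpha$, this is at most $8^{-s}$. Thus (a) fails with probability at most $1/7$.

For (b), fix the maps $g_j$ and an assignment $z$. The events for different $v$ are independent. By Hoeffding's inequality and a union bound over $C$, each has probability at most $\rho=qe^{-d/8}$. With $u=\lceil m/2\rceil$, the probability that at least $u$ of them occur is at most

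$$(ep\rho/u)^u\le4^{-u}\le2^{-m}$$

by (1). There are $2^{dn}\le2^{m/2}$ assignments. Thus (b) fails with probability at most $2^{-m/2}$.

For (c), fix a proposal with $\Delta(\Gamma)\le dD$, and expose the values $g_j(v_i)$ in increasing order of $i$. By (2), each pair is tied with conditional probability at most $2dD/n$. There are at most $p^{2m}$ proposals. Thus (c) fails with probability at most

$$p^{2m}\,2^{dm}\Bigl(\frac{2dD}n\Bigr)^{3m}
=\Bigl(\frac{2^d(2dD^2)^3}{p}\Bigr)^m.$$

For large $p$, the three failure probabilities sum to less than $1$. ∎

Fix an outcome satisfying (a), (b) and (c).

### B.3 Indistinguishability

This step is a width argument in the style of Ben-Sasson and Wigderson (2001) and Schoenebeck (2008).

**Lemma 4.** *The system is $k$-consistent for $k=\lfloor\alpha p/(4d)\rfloor$.*

*Proof.* For $y=(y_v)\in(C^\perp)^{V(F)}$, let $|y|$ be the number of nonzero components. Place each $y_v$ on its scope $X_v$, and define

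$$L(y)=\sum_vy_v\in\mathbb F_2^X,\qquad
\operatorname{val}(y)=\sum_v\langle y_v,b_v\rangle.$$

Suppose $|y|\le\alpha p$, and consider the scopes of its nonzero components. By (a), they have at most $5|y|/4$ repetitions. A variable that occurs $t\ge2$ times accounts for $t-1\ge t/2$ repetitions. Hence at most $5|y|/2$ occurrences belong to repeated variables. The words $y_v$ have total weight at least $3|y|$, and an entry on an unrepeated variable cannot cancel. Therefore

$$\operatorname{weight}L(y)\ge|y|/2. \tag{3}$$

For $|J|\le k$, let

$$Y_J=\{y:|y|\le\alpha p,\ \operatorname{supp}L(y)\subseteq X_J\}.$$

By (3), its members satisfy $|y|\le2dk\le\alpha p/2$. Thus $Y_J$ is closed under addition. Again by (3), $L$ is injective on this subspace. Consequently,

$$\mathcal S_J=\{s\in\mathbb F_2^{X_J}:\langle L(y),s\rangle=\operatorname{val}(y)\text{ for all }y\in Y_J\}$$

is nonempty. Its members are local solutions, since $Y_J$ contains every $y$ supported on a single node of $J$.

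Let $J\subseteq J'$ with $|J'|\le k$. Restriction maps $\mathcal S_{J'}$ into $\mathcal S_J$. Moreover, $L(Y_{J'})\cap\mathbb F_2^{X_J}=L(Y_J)$. For $s\in\mathcal S_J$, the functional $\langle\cdot,s\rangle$ on $\mathbb F_2^{X_J}$ therefore agrees with $\operatorname{val}\circ L^{-1}$ on this intersection. The two functionals have a common linear extension to $\mathbb F_2^{X_{J'}}$. This gives an element of $\mathcal S_{J'}$ extending $s$. ∎

Lemma 1 now yields $G\equiv_kH$.

### B.4 Absence of the Pattern

Suppose that $F$ and $H$ have a common induced subgraph on at least $\varepsilon p$ nodes. Only $q$ nodes of $H$ share any first coordinate. We can therefore select nodes $(v_1,a_1),\dots,(v_m,a_m)$ of this subgraph with distinct $v_i$. Let $u_1,\dots,u_m$ be the corresponding nodes of $F$.

These sequences form a proposal. By the definition of adjacency in $H$, its difference graph $\Gamma$ is exactly the conflict graph of the selected nodes. In particular, $\Delta(\Gamma)\le dD$.

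Let $z$ give each variable its majority value among $a_1,\dots,a_m$, breaking ties arbitrarily. By (b), more than $m/2$ of the $a_i$ differ from $z$ in more than $d/4$ positions. Hence more than $dm/8\ge3m$ occurrences disagree with $z$.

Now consider one variable and its first occurrence among the selected nodes. Every occurrence with the opposite value conflicts with the first, and so gives a tied pair. There are at least as many such occurrences as there are occurrences of the minority value. Summing over the variables gives more than $3m$ tied pairs, contradicting (c).

Taking $K$ large enough completes the proof of Theorem 1. ∎

## C Appendix for Section 5.2

### C.1 Copying a Value with a Matching

A *class* is the set of nodes with a given label. The *copy gadget* has five classes $U,W,M_0,M_1,M_2$, each identified with $\mathbb F_3$. For $i,x\in\mathbb F_3$, the node $x\in M_i$ is adjacent to

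$$x+i\in U\qquad\text{and}\qquad x-i\in W.$$

Adding the same constant in all five classes is an automorphism.

**Lemma 5.** *Choose six disjoint edges in the gadget, one between $M_i$ and each of $U,W$ for every $i$. Then the uncovered nodes of $M_0,M_1,M_2$ all have the same value. Every value in $\mathbb F_3$ can be obtained in this way.*

*Proof.* Let $x_i,y_i\in M_i$ be matched to $U,W$, respectively. The maps $i\mapsto x_i+i$ and $i\mapsto y_i-i$ are permutations of $\mathbb F_3$, so they are affine with slope $1$ or $2$. Thus $i\mapsto x_i$ is affine with slope $0$ or $1$, and $i\mapsto y_i$ is affine with slope $2$ or $0$.

The affine map $i\mapsto x_i-y_i$ never vanishes, so the two slopes are equal. Both are therefore $0$, and the same two values are covered in every $M_i$. Conversely, any two distinct constants $x,y$ give six disjoint edges. ∎

### C.2 Proof of Proposition 1

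Let $B$ be a connected cubic graph of treewidth at least $k$ on $O(k)$ nodes. We build $H$ from its flow system over $\mathbb F_3$, and $G$ from the homogeneous version. All classes introduced below receive distinct labels.

For every $e\in E(B)$, take one *root* copy gadget and three *child* copy gadgets. Join class $M_i$ of the root to class $M_0$ of child $i$ by the three edges between equal values. The classes $M_1,M_2$ of the children are the six *ports* of $e$. Reserve three ports for each end of $e$.

For every $v\in V(B)$, with incident edges $e_1,e_2,e_3$, take a class $A_v$ consisting of the nine solutions $a\in\mathbb F_3^{\{e_1,e_2,e_3\}}$ of the equation at $v$. Connect it to three reserved ports of $e_1$, two of $e_2$ and two of $e_3$. In each of these ports of $e_i$, join the node $x$ to every $a\in A_v$ with $a_{e_i}=x$.

Let $T$ be the adjacency graph of the classes. It has $O(k)$ edges and maximum degree $7$. It is bipartite: one side consists of the root classes $U,W$ and the child classes $M_i$.

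Consider a transversal matching. By Lemma 5, the internal edges of each gadget leave a common value uncovered. The edges between root and children force the four values belonging to $e$ to agree. Call this value $x_e$.

The seven matching edges at $A_v$ must end in the union of the three lines

$$\{a\in A_v:a_{e_i}=x_{e_i}\},\qquad i=1,2,3.$$

Each line has three points, and any two meet in exactly one point. Their union has seven points if the lines are concurrent, and six otherwise. They are concurrent exactly when $x$ satisfies the equation at $v$. A transversal matching therefore gives a solution of the system.

Conversely, a solution gives a transversal matching. Realize its values by Lemma 5. At $A_v$, match the three ports of $e_1$ to their whole line, and match the other ports to the remaining points of their lines. Thus $G$ has a transversal matching and $H$ has none.

Finally, put $A_v$ in part $v$, and put the gadgets of $e$ in the part of one fixed end of $e$. A local solution $s$ acts by adding $s_e$ on the gadgets of $e$ and adding its restriction on $A_v$. This preserves every adjacency rule. Hence $G,H$ form a twisted pair, and Lemmas 1 and 2 give $G\equiv_kH$. ∎

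### C.3 Proof of Theorem 2

*Upper bound.* Suppose $G\equiv_{\tau(F)+1}H$ and $G$ contains a labeled copy of $F$. Pebble the image of a minimum vertex cover, and let $f$ be Duplicator's bijection for the last pebble. It preserves labels, as well as equality and adjacency with the pebbled nodes. Every edge of the copy has a pebbled end, so $f$ carries the copy into $H$.

*Lower bound.* Fix a maximum matching $M$ of $F$, of size $\nu\ge\tau(F)/2$. We may assume that $\nu$ is large. Put $\delta=1/1600$.

First suppose that a component $B$ of $F$ has treewidth at least $\delta\nu$. Give all nodes of $F$ distinct labels. Replace each $v\in V(B)$ by the local solutions at $v$ of the flow system over $\mathbb F_2$, all carrying the label of $v$. For $vw\in E(B)$, join local solutions at $v$ and $w$ when they agree on $vw$. Leave the other components unchanged.

Call the result $H$, and let $G$ be its homogeneous version. A labeled copy of $F$ exists exactly when the system is solvable, so only $G$ contains one. Translations make $G,H$ a twisted pair. Lemmas 1 and 2 give $\dim_{\rm lab}(F)>\delta\nu$.

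Now suppose that $F$ has treewidth less than $\delta\nu$. Let $\Gamma$ be the graph on $M$ in which two matching edges are adjacent if an edge of $F$ joins them. It is a minor of $F$, so it has fewer than $\delta\nu^2$ edges. At least $\nu/2$ of its nodes therefore have degree at most $4\delta\nu$.

Take $T,G,H$ from Proposition 1 with $k=\Omega(\nu)$ and $|E(T)|\le\nu/4$. Say that two edges of $T$ *interfere* if an end of one is adjacent to an end of the other. Each edge interferes with at most $2\cdot7^2=98$ others. Greedily assign to the edges of $T$ distinct low-degree nodes of $\Gamma$, giving nonadjacent nodes to interfering edges. This is possible because each step excludes at most

$$\nu/4+98\cdot4\delta\nu<\nu/2$$

candidates.

If $AA'\in E(T)$ is assigned the matching edge $uv$, label $u,v$ by $A,A'$. Give all remaining nodes of $F$ a new label $0$. By the choice of the assignment, the only edges of $F$ whose end labels are adjacent in $T$ are the selected matching edges.

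Add to $G$ and $H$ as many nodes with label $0$ as $F$ has. Then add all edges whose end labels are not adjacent in $T$, including those between equal labels. The graphs remain $\equiv_k$-equivalent, since the new edges depend only on labels. Each contains the labeled $F$ exactly when it has a transversal matching. Thus $\dim_{\rm lab}(F)>k$. ∎

### C.4 Proof of Theorem 3

Apply the following steps to both graphs of Proposition 1.

Number the edges of $T$ from $0$ to $t-1$. Give weight $4^i$ to all edges whose end labels form edge $i$ of $T$. Every edge of $T$ is incident with a class of size three, so a matching contains at most three edges of each weight. By uniqueness of base-$4$ expansions, a matching is transversal exactly when its weight is

$$R=\sum_{i=0}^{t-1}4^i.$$

Let $L_1,L_2$ be the sides of the bipartition induced by $T$. Their sizes agree in the two graphs and are at least $t$. For each $j$, add $|L_j|-t$ *filler* nodes, joined to all of $L_j$ by edges of weight zero. A perfect matching of weight $R$ now exists exactly when a transversal matching existed before.

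Next, subdivide each edge of weight $w$ by $4w$ nodes, following the pattern

$$(\text{unmarked, marked, marked, unmarked})^w.$$

Leave all old nodes unmarked. The graph remains bipartite and has $2^{O(k)}$ nodes. Its perfect matchings correspond bijectively to those before subdivision. The path replacing an edge of weight $w$ contributes $w$ red edges if that edge is selected, and none otherwise.

The graphs still form a twisted pair. Put the fillers in any one part and let all translations fix them. Put the subdivision nodes of an edge incident with $A_v$ in part $v$. Every other subdivided edge lies among the gadgets of one $e\in E(B)$, and we put its subdivision nodes in their part. In either case, a local solution for that part determines the images of both ends, and hence of the whole path. Lemmas 1 and 2 apply. Forgetting all labels except the marks preserves $\equiv_k$. ∎

## D Appendix for Section 5.3

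We prove the three items of Theorem 4. Together they imply the characterization.

### D.1 Detectable Patterns

We use the result of Anderson et al. (2015) that linear optimization over the matching polytope is definable in fixed-point logic with counting. It gives an absolute constant $k_0$ such that $\equiv_{k_0}$-equivalent edge-weighted graphs have the same maximum matching weight. By adding a large constant to all weights, the same holds for the existence and the maximum weight of a perfect matching.

Let $F$ contain none of $mP_3,W_m,2S_m$. Let $Z_0$ be the node set of a maximal family of disjoint copies of $P_3$. Then $|Z_0|<3m$, and $F-Z_0$ consists of isolated nodes and edges.

Call a node of $Z_0$ *heavy* if it has a neighbor in at least $2m$ of these edges. Two heavy nodes would yield $2S_m$, so there is at most one, say $z$. Fewer than $m$ of the edges have both ends adjacent to $z$, since $W_m$ is excluded.

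Obtain $Z$ from $Z_0$ by adding both ends of every edge of $F-Z_0$ that has a non-heavy neighbor in $Z_0$, or has both ends adjacent to $z$. Then $|Z|\le12m^2+5m$. Each remaining edge of $F-Z$ is either unattached to $Z$, or attached only to $z$ and only through one end. Let $a$ count the edges of the second kind, with $a=0$ if there is no heavy node.

Suppose $G\equiv_{|Z|+k_0}H$, and let $\varphi$ embed $F$ in $G$. Pebbling $\varphi(Z)$ gives an embedding $\psi$ of $F[Z]$ in $H$. Label the remaining nodes by their neighborhoods in the pebbled set. With these labels,

$$G-\varphi(Z)\equiv_{k_0}H-\psi(Z).$$

Modify both remaining graphs as follows.

- Give an edge weight $1$ if an end is adjacent to the image of $z$, and weight $0$ otherwise.
- For each isolated node $u$ of $F-Z$, add a node adjacent to all old nodes whose label contains $N_F(u)$.
- Add $|V(G)|-|V(F)|$ further nodes adjacent to all old nodes.

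All new edges have weight zero. The weighted graphs are $\equiv_{k_0}$-equivalent, because the modifications depend only on labels.

In a perfect matching, the new nodes select the images of the isolated nodes of $F-Z$ and the unused nodes of the host. The other matching edges are exactly as many as the edges of $F-Z$. Thus the given embedding of $F[Z]$ extends to $F$ exactly when there is a perfect matching of weight at least $a$. This holds for $\varphi|_Z$, and hence for $\psi$. We conclude that $\dim_{\rm sub}(F)\le12m^2+5m+k_0$. ∎

### D.2 Packings of Three-Node Paths

Let $B$ be a connected cubic graph of treewidth at least $k$ on $O(k)$ nodes. Consider its flow system over $\mathbb F_2$, or the homogeneous version.

Take *elements* $(e,x)$ for $e\in E(B)$ and $x\in\mathbb F_2$. Each local solution $a$ at a node $v$ defines a triple. It contains $(e,a_e)$ for each edge leaving $v$, and $(e,a_e+1)$ for each edge entering $v$.

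Two triples at the same node intersect, because two vectors of equal parity in $\mathbb F_2^3$ agree somewhere. There are $3|V(B)|$ elements, so an exact cover chooses exactly one triple at each node. These triples are disjoint precisely when the local solutions agree on every edge. Hence an exact cover exists exactly when the system is solvable.

We use a standard packing gadget (cf. Kirkpatrick and Hell, 1983). Make each element a node. For each triple, ordered by a fixed ordering of $E(B)$, add a path $t_1t_2t_3$ and nodes $u_i,w_i$ for $i=1,2,3$. Join $u_i$ to $w_i$, to $t_i$, and to the $i$th element of the triple.

In a partition of the nodes into copies of $P_3$, the leaf $w_i$ must lie on a path through $u_i$ that ends at $t_i$ or at the element. Any remaining $t_i$ can only be covered by $t_1t_2t_3$. Thus each gadget covers all three of its elements or none, and both options are available. Such a partition therefore exists exactly when an exact cover does.

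Put each gadget in the part of its node $v$, and put the elements of $e$ in the part of one end of $e$. Translations make the two graphs a twisted pair. They are $\equiv_k$-equivalent and have $O(k)$ nodes, and only one has a spanning $P_3$-packing. Adding disjoint copies of $P_3$ to both extends this to every larger $m$. Hence $\dim_{\rm sub}(mP_3)=\Omega(m)$. The upper bound $3m$ is immediate. ∎

### D.3 Windmills and Double Spiders

Start with $G,H,R$ from Theorem 3. We may add isolated blue edges to both graphs, or add isolated red edges and increase $R$ accordingly. Both operations preserve the conclusion of that theorem and the twisted-pair structure.

*Windmills.* Add red edges until the number $N$ of marked nodes exceeds the maximum degree by more than one. Then add to each graph an apex adjacent to precisely the marked nodes, and forget the marks.

Let $F$ be the spanning subgraph of the new $G$ formed by the apex edges and a perfect matching of the old $G$ with $R$ red edges. It is a subgraph of a windmill.

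An embedding of $F$ in the new $H$ must map its center to the apex, the only node of degree at least $N$. It then maps the neighbors of the center onto the marked nodes. The matching of $F$ becomes a perfect matching of the old $H$ with exactly $R$ red edges, a contradiction.

*Double spiders.* Return to $G,H$ and subdivide every edge twice. Put the two new nodes in a set $N_{\rm red}$ or $N_{\rm blue}$, according to the color of the edge. Every resulting edge meets exactly one of these two sets.

Let $E_{\rm red}$ be the number of red edges before subdivision. A perfect matching with $j$ red edges corresponds to one with $E_{\rm red}+j$ edges meeting $N_{\rm red}$. Put $a=E_{\rm red}+R$, and choose $b$ so that $a+b$ is half the number of nodes of the subdivided graph. By adding isolated edges beforehand, we may assume that $a$ and $b$ exceed the maximum degree by more than one, and that $b>|N_{\rm red}|$.

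Add two apices, with neighborhoods $N_{\rm red}$ and $N_{\rm blue}$, and forget all labels. The new $G$ contains $F=S_a+S_b$ as a spanning subgraph.

An embedding of $F$ in the new $H$ must map the two centers to the apices. The center of $S_b$ must go to the blue apex, since $b>|N_{\rm red}|$. The outer edges of the legs then form a perfect matching with exactly $a$ edges meeting $N_{\rm red}$, again a contradiction.

Both constructions preserve twisted pairs: apices are fixed, and subdivision nodes are treated as in Appendix C.4. In each case, $F$ has $2^{O(k)}$ nodes and $\dim_{\rm sub}(F)>k$. This proves the third item of Theorem 4. ∎

## E Appendix for Section 6

**Proof of Corollary 1.** Take $G,H$ from Theorem 1 with $\varepsilon=1/2$.

An update of $r$-$\ell$WL at $v$ counts colored paths on at most $r+1$ further nodes between neighbors of $v$. By induction on the rounds, its colors are definable in counting logic with $r+2$ variables. A Subgraph GNN with $j$ marked nodes is bounded by $\equiv_{j+2}$ (Qian et al., 2022). This proves the first item.

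The second item follows because $\equiv_k$ preserves homomorphism counts from graphs of treewidth less than $k$ (Dvořák, 2010).

For the third item, we use the following consequence of the support theorem for symmetric circuits (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020). There is an absolute constant $K_0$ such that a property decided by symmetric threshold circuits of size $O(n^s)$, with $s\ge1$, is invariant under $\equiv_{\lceil K_0s\rceil}$ on all sufficiently large graphs. It therefore suffices to pad $G,H$ to arbitrary size without creating an induced $F$ in $H$.

If $F$ has at most $p/2$ isolated nodes, pad with isolated nodes. An induced copy would place at least $p/2$ nodes in the original $H$, which Theorem 1 excludes. Otherwise, pad with nodes adjacent to all others. Since $F$ has an isolated node and $p\ge2$, no induced copy can use such a node.

Both paddings preserve $\equiv_k$. Choosing $c$ sufficiently small completes the proof. ∎
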